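# BOUNDED PENALTY OR PERSISTENT INFEASIBILITY: A DICHOTOMY FOR WARM-STARTED AUGMENTED LAGRANGIAN ALGORITHMS ON SUBANALYTIC PROBLEMS WITH GENERIC RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian algorithm of Conn, Gould, and Toint is studied on continuously differentiable problems whose data are polynomial, analytic on a bounded box, or more generally globally subanalytic. The iterates are assumed to be bounded, and each inner iteration to do no worse than the previous iterate. For almost every right-hand side at which the constraints are consistent, it is proved that either the constraint violation stays away from zero, or the penalty parameter is eventually constant and the multiplier estimates, constraint violations, and objective values converge R-linearly. No constraint qualification, second-order condition, or uniqueness of the limit point is assumed, and the objective is not perturbed. The proof rests on a Lipschitz error bound for the multipliers that needs no error bound for the variables. Versions are given for unbounded iterates under a stronger stopping rule, and for Lipschitz data that are not differentiable.

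**Key words.** constrained optimization, augmented Lagrangian, penalty parameter, degeneracy, error bound, subanalytic functions

**AMS(MOS) subject classifications.** 65K05, 90C30, 90C31, 32B20

**1. Introduction.** This paper is concerned with the problem

$$\text{minimize } f(x) \tag{1.1}$$

subject to the general constraints

$$c(x)=b \tag{1.2}$$

and the simple constraints

$$x\in B. \tag{1.3}$$

Here $b\in\mathbb R^m$, and $B\subseteq\mathbb R^n$ is closed and convex with nonempty interior. The main example is a box, inequalities being accommodated by slack variables. Except in § 7, we suppose that

(AS1) The functions $f$ and $c$ are continuously differentiable near $B$. The set $B$ and the restrictions of $f$ and $c$ to $B$ are globally subanalytic.

This holds if $B$ is a bounded box near which $f$ and $c$ are real analytic. It also holds if $f$ and $c$ are polynomials and $B$ is any box, second-order cone, or semidefinite cone. The algorithms we study approximately minimize

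$$\Phi(x,\lambda,S,\mu)=f(x)+\lambda^T(c(x)-b)+\frac1{2\mu}(c(x)-b)^TS(c(x)-b) \tag{1.4}$$

over $B$, for a sequence of multiplier estimates $\lambda$, positive diagonal scalings $S$, and penalty parameters $\mu$.

The method goes back to Hestenes (1969) and Powell (1969). Its advantage over the quadratic penalty method is that $\mu$ need not tend to zero. Conn, Gould, and Toint (1991) gave the version on which the package LANCELOT is based. They proved that $\mu$ stays away from zero if the iterates have a single limit point, at which the active constraint gradients are independent and certain Kuhn–Tucker matrices are nonsingular. In their § 6 they also constructed a run that oscillates between two nondegenerate Kuhn–Tucker points while $\mu$ tends to zero. Their analysis thus leaves three possible causes of failure on an asymptotically feasible run: dependent constraints, second-order degeneracy, and oscillation. We ask which of these matter.

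Later work has weakened the hypotheses at the limit point. Bounds on the penalty parameter under second-order conditions are given by Andreani et al. (2007) and Birgin, Fernández, and Martínez (2012). Fernández and Solodov (2012) prove local linear convergence under second-order sufficiency without a constraint qualification. For equality constraints, Izmailov, Kurennoy, and Solodov (2015) need only a noncritical multiplier, which amounts to a Lipschitz error bound for the variables and multipliers together. Rockafellar (2023) obtains local convergence from variational sufficiency, a local convexity property. Andreani et al. (2026) bound the multiplier estimates of a safeguarded method under an error bound for the constraints. Another line of work keeps $\mu$ away from zero by adding a proximal term or linearizing the subproblem, under a uniform full-rank condition (Bolte, Sabach, and Teboulle (1918, reprinted below as 2018) is cited here by its publication year 2018; see also Xie and Wright (2021) and Liu et al. (2026)). In the logarithmic complexity bound of Grapiglia and Yuan (2021), boundedness of the penalty is a hypothesis.

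The classical regularity conditions hold for almost all problems if one perturbs $b$ and also adds a linear term to $f$ (Spingarn and Rockafellar (1979), Drusvyatskiy, Ioffe, and Lewis (2016)). Such results do not describe degeneracy that is built into a model. A linear term destroys symmetries and flat directions, and an arbitrary perturbation of redundant equations makes them inconsistent. Perturbing the constraints alone is known to give a constraint qualification and finitely many critical values (Ioffe (2015, § 8.4); see also Bolte, Hochart, and Pauwels (2018)), but it does not give a second-order condition.

We leave $f$, $c$, and $B$ fixed and let $b$ range over the set $Y=c(B)$ of consistent right-hand sides, whose dimension may be less than $m$. Our main result, Theorem 5.5, applies to every $b$ outside a nowhere dense subset of $Y$ of smaller dimension. For such $b$, on a bounded and asymptotically feasible run, *$\mu$ can tend to zero only if the objective oscillates between distinct critical values.* An inner iteration that descends from the previous iterate excludes this oscillation. With such an inner iteration, every bounded run either stays away from feasibility, or has an eventually constant penalty parameter and R-linearly convergent multipliers. The Jacobian may be rank deficient everywhere, the solutions may form a continuum, and every multiplier may be critical.

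The main tool is Theorem 4.2. For these $b$, the error in the objective value, and in the part of the multiplier that the constraints determine, is at most a constant times the Kuhn–Tucker residual. Moreover, the critical value determines that part of the multiplier. The view of multipliers as derivatives of a value function is classical (see Bertsekas (1982)); the difficulty is that the inner iteration supplies only approximately stationary points. Our argument adapts one from stratification theory, in which a family of curves is differentiated with respect to its parameters. Its closest relatives are the existence of stratifications satisfying Thom's condition (see Kurdyka and Parusiński (1994)) and the theorem on asymptotic critical values of Kurdyka, Orro, and Simon (2000).

Notation is collected in § 2 and the algorithms are stated in § 3. The error bound is proved in § 4 and applied in § 5. The examples of § 6 show that genericity, subanalyticity, and descent are each needed. Nondifferentiable problems are treated in § 7, and § 8 discusses the scope of the results.

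**2. Notation.** Norms are Euclidean. We write $A(x)$ for the Jacobian of $c$, $N_B(x)$ for the normal cone of $B$, and $P[\cdot]$ for the projection onto $B$. We set

$$g_L(x,\lambda)=\nabla f(x)+A(x)^T\lambda,\qquad P(x,g)=x-P[x-g]. \tag{2.1}$$

A feasible $x$ is a Kuhn–Tucker point with multiplier $\lambda$ if $P(x,g_L(x,\lambda))=0$. For quantities at iteration $k$ we define

$$h^{(k)}=c(x^{(k)})-b,\qquad \bar\lambda^{(k)}=\lambda^{(k)}+S^{(k)}h^{(k)}/\mu^{(k)},\qquad \theta^{(k)}=\mu^{(k)}(1+\|\lambda^{(k)}\|). \tag{2.2}$$

Then $\nabla_x\Phi^{(k)}=g_L(x^{(k)},\bar\lambda^{(k)})$. For a matrix $J$ of full column rank, $J^+=(J^TJ)^{-1}J^T$.

From now on, *subanalytic* means globally subanalytic. We use the following standard facts (van den Dries and Miller (1996), van den Dries (1998)).

(i) Sets and maps defined from subanalytic ones by logical operations and quantifiers over real variables are subanalytic.

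(ii) (Cell decomposition.) Finitely many subanalytic sets and maps admit a common finite decomposition into analytic cells on which the maps are analytic.

(iii) (Choice.) A subanalytic family of nonempty sets has a subanalytic selection.

(iv) If a subanalytic subset of a nonempty subanalytic set $Y$ has empty interior in $Y$, then its closure in $Y$ is nowhere dense and has dimension less than $\dim Y$.

In particular, $Y=c(B)$ has a relatively open, dense, subanalytic subset $Y^\circ$ near each point of which $Y$ is an analytic submanifold. For $y\in Y^\circ$, let $\Pi_y$ be the orthogonal projector onto the tangent space $T_yY$. For other $y$, put $\Pi_y=0$. At points of $Y^\circ$ interior to $Y$ in $\mathbb R^m$, $\Pi_y$ is the identity.

If $x,x'\in B$ and $c(x)\in Y^\circ$, differentiation along the segment from $x$ to $x'$ shows that $A(x)(x'-x)\in T_{c(x)}Y$. Since $B$ has interior points,

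$$A(x)^T\lambda=A(x)^T\Pi_{c(x)}\lambda\quad\text{for all }\lambda. \tag{2.3}$$

We shall differentiate maps $\phi(w,t)$ of a parameter $w\in\mathbb R^p$ and a small $t>0$. The symbol $D$ denotes any of the operators $\partial/\partial w_i$ and $t\,\partial/\partial t$. In this context, $O(\cdot)$ refers to the limit $t\to0$ with $w$ fixed.

LEMMA 2.1. *Let $W\subseteq\mathbb R^p$ be nonempty, open, and subanalytic, and let finitely many subanalytic maps be given on $W\times(0,1)$. After replacing $W$ by a suitable open ball inside it and restricting $t$ to some interval $(0,t_0)$, each map either vanishes identically or has the form*

$$\phi(w,t)=t^r\tilde\phi(w,t^{1/N}). \tag{2.4}$$

*Here $r$ is rational, $N$ is a positive integer, and $\tilde\phi$ is analytic up to and across $t=0$, with $\tilde\phi(w,0)\ne0$ on $W$. Consequently*

$$D\phi=O(\|\phi\|), \tag{2.5}$$

*and*

$$\phi=O(\|t\,\partial_t\phi\|)\quad\text{if }\|\phi\|\to0\text{ or }\|\phi\|\to\infty. \tag{2.6}$$

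*Proof.* By cell decomposition we may suppose that each component is analytic on $W\times(0,t_0)$, and that either it or its reciprocal is bounded there. The Puiseux theorem with parameters of Pawłucki (1984) states that, for a bounded, analytic, subanalytic function $\chi$ on such a set, there is an $N$ for which $\chi(w,t^N)$ extends analytically across $t=0$ near every $w$ outside a nowhere dense set. Apply this to each component or its reciprocal. Then factor out the lowest power of $t$, and shrink $W$ so that the leading coefficients do not vanish. This gives (2.4).

Now $\|\phi\|$ has exact order $t^r$, while $\partial\phi/\partial w_i=O(t^r)$ and $t\,\partial_t\phi=r\phi+o(t^r)$. This proves (2.5), and also (2.6), where $r\ne0$. □

**3. Statement of the algorithms.** The first algorithm is Algorithm 1 of Conn, Gould, and Toint (1991). We omit its termination test so that runs are infinite, and we write $\alpha^{(k)}=\min(\mu^{(k)},\gamma_1)$.

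ALGORITHM 1.

**Step 0 [Initialization].** Choose $\lambda^{(0)}$, positive numbers $\mu_0,\omega_0,\eta_0,\alpha_\omega,\beta_\omega,\alpha_\eta,\beta_\eta$, numbers $\tau,\gamma_1\in(0,1)$, and $\sigma\ge1$. Put $k=0$, $\mu^{(0)}=\mu_0$, $\omega^{(0)}=\omega_0(\alpha^{(0)})^{\alpha_\omega}$, and $\eta^{(0)}=\eta_0(\alpha^{(0)})^{\alpha_\eta}$.

**Step 1 [Inner iteration].** Choose a diagonal $S^{(k)}$ with diagonal entries in $[1/\sigma,\sigma]$, and compute $x^{(k)}\in B$ with

$$\|P(x^{(k)},\nabla_x\Phi^{(k)})\|\le\omega^{(k)}. \tag{3.1}$$

Go to step 2 if

$$\|h^{(k)}\|\le\eta^{(k)}, \tag{3.2}$$

and to step 3 if not.

**Step 2 [Multiplier update].** Put $\lambda^{(k+1)}=\bar\lambda^{(k)}$, $\mu^{(k+1)}=\mu^{(k)}$, and

$$\omega^{(k+1)}=\omega^{(k)}(\alpha^{(k+1)})^{\beta_\omega},\qquad\eta^{(k+1)}=\eta^{(k)}(\alpha^{(k+1)})^{\beta_\eta}. \tag{3.3}$$

Return to step 1 with $k+1$ in place of $k$.

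**Step 3 [Penalty update].** Put $\lambda^{(k+1)}=\lambda^{(k)}$, $\mu^{(k+1)}=\tau\mu^{(k)}$, and

$$\omega^{(k+1)}=\omega_0(\alpha^{(k+1)})^{\alpha_\omega},\qquad\eta^{(k+1)}=\eta_0(\alpha^{(k+1)})^{\alpha_\eta}. \tag{3.4}$$

Return to step 1 with $k+1$ in place of $k$.

We require throughout that

$$\alpha_\eta<1,\qquad\beta_\eta<1,\qquad\alpha_\eta\le\alpha_\omega,\qquad\beta_\eta\le\beta_\omega. \tag{3.5}$$

This is slightly less than is required in the original analysis. It implies that $\omega^{(k)}\le\rho\eta^{(k)}$, where $\rho=\omega_0/\eta_0$. A *cycle* is a maximal sequence of consecutive iterations with the same penalty parameter.

The second algorithm is the method of Hestenes and Powell with a constant penalty parameter.

ALGORITHM 2. Choose $\lambda^{(0)}$, $\mu>0$, $\sigma\ge1$, and positive tolerances $\omega^{(k)}$. For each $k$, put $\mu^{(k)}=\mu$, obtain $S^{(k)}$ and $x^{(k)}$ satisfying (3.1) as in step 1, and put $\lambda^{(k+1)}=\bar\lambda^{(k)}$.

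We make two assumptions about a run of either algorithm.

(AS2) Either (a) the iterates lie in a given bounded set $\Omega\subseteq B$, or (b) the values $f(x^{(k)})$ are bounded below by a given number $f_{\rm low}$, and

$$(1+\|x^{(k)}\|)\operatorname{dist}(-\nabla_x\Phi^{(k)},N_B(x^{(k)}))\le\omega^{(k)}\quad\text{for all }k. \tag{3.6}$$

(AS3) For $k\ge1$, $\ \Phi(x^{(k)},\lambda^{(k)},S^{(k)},\mu^{(k)})\le\Phi(x^{(k-1)},\lambda^{(k)},S^{(k)},\mu^{(k)})$.

In case (a) we put $f_{\rm low}=\inf_\Omega f$. Any descent method started at $x^{(k-1)}$ satisfies (AS3). Case (b) allows the iterates to diverge. If $f$ is bounded below on $B$, points satisfying (3.6) and (AS3) always exist: minimize $\Phi+\varepsilon\log(1+\|x-x^{(k-1)}\|^2)$ over $B$ for small $\varepsilon>0$.

We shall use (AS3) through its consequence

$$f(x^{(k+1)})-f(x^{(k)})+\frac{\|h^{(k+1)}\|^2}{2\sigma\mu^{(k+1)}}\le\|\lambda^{(k+1)}\|\big(\|h^{(k)}\|+\|h^{(k+1)}\|\big)+\frac{\sigma\|h^{(k)}\|^2}{2\mu^{(k+1)}}. \tag{3.7}$$

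The second assertion of the next lemma is Lemma 4.1 of Conn, Gould, and Toint (1991).

LEMMA 3.1. *In Algorithm 1, the sequences $\omega^{(k)}$ and $\eta^{(k)}$ are summable. If $\mu^{(k)}\to0$, then $\theta^{(k)}\to0$.*

*Proof.* Over a cycle with parameter $\mu$, the $\eta^{(k)}$ sum to at most $\eta_0\mu^{\alpha_\eta}/(1-\gamma_1^{\beta_\eta})$, and similarly for $\omega^{(k)}$. The parameters of successive cycles decrease geometrically, which proves summability. By (3.2),

$$\mu^{(k)}\|\lambda^{(k)}\|\le\mu^{(k)}\|\lambda^{(0)}\|+\sigma\sum_{i<k}\frac{\mu^{(k)}}{\mu^{(i)}}\eta^{(i)}.$$

If $\mu^{(k)}\to0$, the right-hand side tends to zero by dominated convergence. □

**4. An error bound for the multipliers.** This section does not involve the algorithms. We use a notion of approximate stationarity that covers both (3.1) and (3.6). For $\varepsilon>0$, call $(x,\lambda)\in B\times\mathbb R^m$ *$\varepsilon$-critical for $b$* if $\|c(x)-b\|\le\varepsilon$ and there are $z\in B$ and $\zeta\in N_B(z)$ with

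$$(1+\|x\|)\,\|g_L(x,\lambda)+\zeta\|+\|\zeta\|\,\|x-z\|\le\varepsilon\,(1+\|\Pi_{c(x)}\lambda\|). \tag{4.1}$$

This condition is subanalytic in $(x,\lambda,b,\varepsilon)$, and it becomes weaker as $\varepsilon$ increases.

A *chart* is an analytic, subanalytic diffeomorphism $\psi$ from an open set $U\subseteq\mathbb R^d$ onto a relatively open subset of $Y^\circ$. We first study families of approximately critical pairs over a chart. Neither $x$, $\lambda$, nor $f(x)$ is assumed to be bounded.

LEMMA 4.1. *Suppose that* (AS1) *holds and that $\psi$ is a chart. Let $W$ be a nonempty open subanalytic set of parameters $w=(u,u')$, where $u\in U$ and the scalar $u'$ may be absent. Let $x$, $\lambda$, and $\varepsilon$ be subanalytic maps on $W\times(0,1)$ such that $0<\varepsilon\le t$ and $(x,\lambda)$ is $\varepsilon$-critical for $\psi(u)$. Then, on some open ball in $W$, $f(x(w,t))$ converges as $t\to0$ to an analytic function $v(w)$. This function satisfies $\partial v/\partial u'=0$ and*

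$$|f(x)-v|+\|\Pi_{c(x)}\lambda+(\psi'(u)^+)^T\nabla_uv\|=O(\varepsilon). \tag{4.2}$$

*Proof.* Choose $z$ and $\zeta$ in (4.1) subanalytically, and write

$$F=f(x),\qquad y=c(x),\qquad\ell=\Pi_y\lambda.$$

Apply Lemma 2.1 to $x$, $z$, $x-z$, $y-\psi(u)$, and $F$. For small $t$, the point $y$ lies in $\psi(U)$. Hence $Dy\in T_yY$ and $\lambda^TDy=\ell^TDy$.

The map $z$ takes its values in $B$. For $\zeta$ frozen at a given $(w,t)$, the function $\zeta^Tz(\cdot)$ therefore has a maximum at that point, so $\zeta^TDz=0$. Using (2.5) and (4.1), we obtain the basic estimate

$$DF+\ell^TDy=(g_L+\zeta)^TDx-\zeta^TD(x-z)=O\big(\varepsilon(1+\|\ell\|)\big). \tag{4.3}$$

Let $J=\partial y/\partial u$. Since $\|y-\psi(u)\|\le\varepsilon$, (2.5) gives

$$J=\psi'(u)+O(\varepsilon),\qquad\partial y/\partial u'=O(\varepsilon),\qquad t\,\partial_ty=O(\varepsilon). \tag{4.4}$$

For small $t$, the $d$ columns of $J$ thus form a basis of $T_yY$. It follows that $\ell=(J^+)^TJ^T\ell$, where $J^+=\psi'(u)^++O(\varepsilon)$. Taking the derivatives with respect to $u$ in (4.3), we find

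$$\ell=-(J^+)^T\nabla_uF+O\big(\varepsilon(1+\|\ell\|)\big). \tag{4.5}$$

As $\nabla_uF=O(|F|)$ and $\varepsilon\to0$, this gives $\ell=O(1+|F|)$. Now take $D=t\,\partial_t$ in (4.3) and use (4.4):

$$t\,\partial_tF=O\big(\varepsilon(1+|F|)\big). \tag{4.6}$$

If $|F|$ tended to infinity, (2.6) and (4.6) would give $F=o(|F|)$. Hence $F$ vanishes identically or has a nonnegative exponent in (2.4). It therefore converges to an analytic function $v$, and $\ell$ is bounded as $t\to0$.

Apply Lemma 2.1 once more, to $F-v$. By (2.6) and (4.6), $F-v=O(\varepsilon)$. By (2.5),

$$\nabla_wF=\nabla_wv+O(\varepsilon). \tag{4.7}$$

Substitution in (4.5) proves (4.2). Finally, (4.3) and (4.4) give $\partial F/\partial u'=O(\varepsilon)$, and so $\partial v/\partial u'=0$ by (4.7). □

THEOREM 4.2. *Suppose that* (AS1) *holds. There is a subanalytic set $\Sigma\subset Y$, closed and nowhere dense in $Y$, with $\dim\Sigma<\dim Y$ and $Y\setminus\Sigma\subseteq Y^\circ$, which has the following property. For each $b\in Y\setminus\Sigma$ there are finitely many numbers $v_1<\dots<v_s$, vectors $\nu_1,\dots,\nu_s\in T_bY$, and constants $\kappa,\delta>0$ such that every $\varepsilon$-critical pair for $b$ with $\varepsilon\le\delta$ satisfies*

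$$|f(x)-v_j|+\|\Pi_{c(x)}\lambda-\nu_j\|\le\kappa\varepsilon \tag{4.8}$$

*for some $j$. (If $s=0$, there are no such pairs.)*

*Proof.* For $b\in Y^\circ$, let $V(b)$ be the set of real numbers $v$ such that, for every $t>0$, some $t$-critical pair for $b$ has $|f(x)-v|\le t$. The graph of $V$ is subanalytic.

We first show that the subanalytic set of $b$ for which $V(b)$ contains an interval has empty interior in $Y$. Otherwise, by cell decomposition, there are a chart $\psi$ and an open ball $W$ of points $(u,u')$ with $u'\in V(\psi(u))$. Select subanalytically, for each $(u,u',t)$, a $t$-critical pair for $\psi(u)$ with $|f(x)-u'|\le t$. The limit function in Lemma 4.1 is then $v(u,u')=u'$, which contradicts $\partial v/\partial u'=0$.

A subanalytic subset of $\mathbb R$ containing no interval is finite. By cell decomposition, we may therefore remove a nowhere dense subanalytic set from $Y$ so that what remains is a finite union of relatively open subanalytic sets $Z\subseteq Y^\circ$, on each of which

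$$V(b)=\{v_1(b)<\dots<v_s(b)\}$$

with analytic, subanalytic functions $v_j$. Let $-\nu_j(b)$ be the gradient of $v_j$ on the manifold $Z$. In a chart,

$$\nu_j(\psi(u))=-(\psi'(u)^+)^T\nabla(v_j\circ\psi)(u). \tag{4.9}$$

Let $\Sigma_Z$ be the set of $b\in Z$ such that, for every $t\in(0,1)$, there are an $\varepsilon\in(0,t]$ and an $\varepsilon$-critical pair for $b$ with

$$|f(x)-v_j(b)|+\|\Pi_{c(x)}\lambda-\nu_j(b)\|>\varepsilon/t\quad\text{for all }j. \tag{4.10}$$

This set is subanalytic. If $b\in Z\setminus\Sigma_Z$, the conclusion of the theorem holds with $\delta=t$ and $\kappa=1/t$ for some $t$.

Suppose that $\Sigma_Z$ contains the image of a chart $\psi$. Select $x$, $\lambda$, and $\varepsilon$ satisfying (4.10) subanalytically in $(u,t)$, and apply Lemma 4.1 with $u'$ absent. By the definition of $V$, the limit $v(u)$ belongs to $V(\psi(u))$. By continuity, $v=v_j\circ\psi$ on a ball, for one fixed $j$. Then (4.2) and (4.9) show that the left-hand side of (4.10) is $O(\varepsilon)$ for this $j$, which is a contradiction for small $t$.

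Thus each $\Sigma_Z$ has empty interior in $Y$. Take $\Sigma$ to be the closure in $Y$ of the union of the $\Sigma_Z$ and the set removed earlier. □

If $m=1$, the set $\Sigma$ is finite. If $c$ is analytic near $B$, then $c(\bar x)\notin\Sigma$ for Lebesgue almost every $\bar x\in B$. Indeed, the subanalytic set $B\cap c^{-1}(\Sigma)$ would otherwise contain a ball. The Jacobian attains its maximal rank $\dim Y$ somewhere in every ball in $B$, so the image of this ball would have dimension $\dim Y$.

We now express the bound in terms of the stopping rules.

COROLLARY 4.3. *Suppose that* (AS1) *holds, that $b\in Y\setminus\Sigma$, and that $\Omega\subseteq B$ is bounded. There are $\kappa_1,\delta_0>0$ with the following property. Let $x\in B$, $\|c(x)-b\|\le\delta_0$, and $0<\omega\le\delta_0$. Suppose either that $x\in\Omega$ and $\|P(x,g_L(x,\lambda))\|\le\omega$, or that $(1+\|x\|)\operatorname{dist}(-g_L(x,\lambda),N_B(x))\le\omega$. Then, for some $j$,*

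$$|f(x)-v_j|+\|\Pi_{c(x)}\lambda-\nu_j\|\le\kappa_1(\omega+\|c(x)-b\|). \tag{4.11}$$

*Proof.* Take $\delta_0$ small enough that $c(x)\in Y^\circ$. In the second case, (4.1) holds with $z=x$ and $\varepsilon=\omega$.

In the first case, write $g=g_L(x,\lambda)$, and take $z=P[x-g]$ and $\zeta=x-g-z$. Then $\zeta\in N_B(z)$, $\|\zeta\|\le\|g\|$, and $\|g+\zeta\|=\|x-z\|\le\omega$. The left-hand side of (4.1) is thus at most $(1+\|x\|+\|g\|)\omega$. By (2.3), this is at most $C\omega(1+\|\Pi_{c(x)}\lambda\|)$ for a constant $C\ge1$ depending on $\Omega$.

In both cases the pair is $(C\omega+\|c(x)-b\|)$-critical, and Theorem 4.2 applies if $\delta_0$ is small. □

In particular, for $b\in Y\setminus\Sigma$, every Kuhn–Tucker point has one of the values $v_j$. By (2.3), all Kuhn–Tucker points with value $v_j$ have the same set of multipliers, namely $\{\lambda\mid\Pi_b\lambda=\nu_j\}$.

**5. Convergence analysis.** Throughout this section, (AS1)–(AS3) hold and $b\in Y\setminus\Sigma$ is fixed. If $s=0$, then $\|h^{(k)}\|>\delta_0$ whenever $\omega^{(k)}\le\delta_0$, and the lemmas below are vacuous. Otherwise, write

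$$\Pi=\Pi_b,\qquad\bar\nu=\max_j\|\nu_j\|,\qquad\Delta=\min_j(v_{j+1}-v_j),$$

with $\Delta=1$ if $s=1$.

Lemmas 5.1–5.3 apply to both algorithms. Of the updating rules, they use only that $\lambda^{(k+1)}$ equals $\lambda^{(k)}$ or $\bar\lambda^{(k)}$, and that $\tau\mu^{(k)}\le\mu^{(k+1)}\le\mu^{(k)}$, where we take $\tau=1$ for Algorithm 2. Their constants depend on the problem, $b$, $\sigma$, $\tau$, and $\Omega$ or $f_{\rm low}$, but not on the run.

We begin with a single iteration.

LEMMA 5.1. *There are constants $a\ge1$ and $\delta_1>0$, with $2a\delta_1\le\min(1,\Delta/3)$, such that the following holds. If*

$$\max(\|h^{(k)}\|,\omega^{(k)},\theta^{(k)})\le\delta_1, \tag{5.1}$$

*then there is a unique index $j=j^{(k)}$ for which, with $e^{(k)}=\|\Pi\lambda^{(k)}-\nu_j\|$,*

$$|f(x^{(k)})-v_j|\le a(\omega^{(k)}+\|h^{(k)}\|), \tag{5.2}$$

$$\|h^{(k)}\|\le a\mu^{(k)}(e^{(k)}+\omega^{(k)}), \tag{5.3}$$

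$$\|\Pi\bar\lambda^{(k)}-\nu_j\|\le a\omega^{(k)}+a\theta^{(k)}e^{(k)}. \tag{5.4}$$

*Proof.* We drop the superscripts and write $y=c(x)$. Since $Y$ is an analytic manifold near $b$, there is an $L$ such that, for small $\delta_1$,

$$\|\Pi_y-\Pi\|\le L\|h\|,\qquad\|(I-\Pi_y)h\|\le L\|h\|^2. \tag{5.5}$$

Corollary 4.3, applied to $(x,\bar\lambda)$, supplies $j$ and (5.2). For small $\delta_1$, (5.5) gives

$$h^T\Pi_ySh\ge(1/\sigma-L\sigma\|h\|)\|h\|^2\ge\|h\|^2/(2\sigma).$$

Hence $\|\Pi_ySh\|\ge\|h\|/(2\sigma)$. By (2.2), (4.11), and (5.5),

$$\frac{\|h\|}{2\sigma\mu}\le\|\Pi_y\bar\lambda-\nu_j\|+\|\Pi_y\lambda-\nu_j\|\le\kappa_1\omega+e+(\kappa_1+L\|\lambda\|)\|h\|.$$

If $\max(\kappa_1,L)\delta_1\le1/(4\sigma)$, the last term is at most half the left-hand side. Therefore

$$\|h\|\le4\sigma\mu(e+\kappa_1\omega), \tag{5.6}$$

which proves (5.3).

Since $e\le\|\lambda\|+\bar\nu$ and we may suppose $\omega\le1$, (2.2) and (5.6) show that $\|\bar\lambda\|$ is at most a constant times $1+\|\lambda\|$. Using (4.11), (5.5), and (5.6) again,

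$$\|\Pi\bar\lambda-\nu_j\|\le\kappa_1\omega+(\kappa_1+L\|\bar\lambda\|)\|h\|\le\kappa_1\omega+\kappa_2\theta(e+\kappa_1\omega)$$

for a constant $\kappa_2$. As we may suppose $\theta\le1$, this proves (5.4).

The constant $a$ is unaffected by a further decrease of $\delta_1$, so we can arrange that $2a\delta_1\le\min(1,\Delta/3)$. Then (5.2) determines $j$ uniquely. □

We call an iteration *close* if it satisfies (5.1), and we call $j^{(k)}$ its *level*. Descent prevents a run from leaving the close iterations.

LEMMA 5.2. *There is a $\delta_2\in(0,\delta_1]$ such that, if iteration $k$ is close, $\omega^{(k+1)}\le\delta_1$, and $\theta^{(k)},\theta^{(k+1)}\le\delta_2$, then iteration $k+1$ is close.*

*Proof.* By (5.2) and (5.3), $f(x^{(k)})\le v_s+1$ and $\|h^{(k)}\|\le a(1+\bar\nu)\delta_2$. Multiplying (3.7) by $\mu^{(k+1)}$ gives

$$\frac{\|h^{(k+1)}\|^2}{2\sigma}\le\delta_2\big(v_s+1-f_{\rm low}+\|h^{(k)}\|+\|h^{(k+1)}\|\big)+\frac\sigma2\|h^{(k)}\|^2.$$

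Thus $\|h^{(k+1)}\|$ is at most a constant times $\sqrt{\delta_2}$. It is at most $\delta_1$ if $\delta_2$ is small. □

The next lemma rules out oscillation between levels. It also controls the component $(I-\Pi)\lambda^{(k)}$, which the error bound does not see.

LEMMA 5.3. *For every $M>0$ there are positive constants $\delta_3$, $E$, and $C$ with the following property. Suppose that*

$$\|h^{(k_0)}\|\le\delta_1,\qquad\|\Pi\lambda^{(k_0)}\|\le M,\qquad\theta^{(k_0)}\le\delta_3,\qquad\sum_{k\ge k_0}\omega^{(k)}\le\delta_1.$$

*Then all iterations $k\ge k_0$ are close, their levels are nonincreasing, $e^{(k)}\le E$, and*

$$\sum_{k\ge k_0}\|\lambda^{(k+1)}-\lambda^{(k)}\|\le C. \tag{5.7}$$

*Proof.* Put

$$E=M+1+(2s+1)\bar\nu,\qquad C=\sigma a(2E+1),\qquad H=a(E+1)/\tau.$$

Choose $\delta_3$ so that

$$(1+C)\delta_3\le\delta_2,\qquad(2H+\sigma H^2)(1+C)\delta_3<\Delta/3. \tag{5.8}$$

Iteration $k_0$ is close, and $e^{(k_0)}\le M+\bar\nu\le E$. Suppose that iterations $k_0,\dots,k$ are close, with nonincreasing levels and with $e^{(i)}\le E$. Let $K$ be the set of those among them at which the multiplier is updated.

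By (5.4), the quantity $\|\Pi\lambda^{(i+1)}-\nu_{j^{(i)}}\|$ is at most $\frac12e^{(i)}+a\omega^{(i)}$ for $i\in K$. It equals $e^{(i)}$ for $i\notin K$. The level has changed at most $s-1$ times, and each change adds at most $2\bar\nu$ to the error. Summation gives

$$\|\Pi\lambda^{(k+1)}-\nu_{j^{(k)}}\|+\tfrac12\sum_{i\in K}e^{(i)}\le M+\bar\nu+a\delta_1+2(s-1)\bar\nu\le E-2\bar\nu. \tag{5.9}$$

By (2.2), (5.3), and (5.9),

$$\sum_{i=k_0}^k\|\lambda^{(i+1)}-\lambda^{(i)}\|\le\sigma a\sum_{i\in K}(e^{(i)}+\omega^{(i)})\le C. \tag{5.10}$$

Hence $\theta^{(k)}$ and $\theta^{(k+1)}$ are at most $(1+C)\delta_3$, and iteration $k+1$ is close by Lemma 5.2. Whatever its level, (5.9) gives $e^{(k+1)}\le E$.

It follows from (5.3) that $\|h^{(k)}\|$ and $\|h^{(k+1)}\|$ are at most $H\mu^{(k+1)}$. Then (3.7) and (5.8) give

$$f(x^{(k+1)})-f(x^{(k)})\le(2H+\sigma H^2)\theta^{(k+1)}<\Delta/3.$$

Each of these two objective values is within $\Delta/3$ of the value at its level. Thus $v_{j^{(k+1)}}-v_{j^{(k)}}<\Delta$, and so $j^{(k+1)}\le j^{(k)}$. This completes the induction, and (5.7) follows from (5.10). □

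Once $\mu$ is small, each further reduction must be paid for by a move to a lower level.

LEMMA 5.4. *For every $M>0$ there is a $\bar\mu>0$, independent of $\mu_0$, with the following property. Suppose that iteration $k_0$ begins a cycle of Algorithm 1, and that $\mu^{(k_0)}\le\bar\mu$, $\|\lambda^{(k_0)}\|\le M$, and $\|h^{(k_0)}\|\le\delta_1$. Then step 3 is executed at most $s-1$ times from iteration $k_0$ onward.*

*Proof.* Let $\delta_3$, $E$, and $C$ be given by Lemma 5.3, and put $T=1+M+C$. Choose $\bar\mu\le\gamma_1$ so that

$$(1+M)\bar\mu\le\delta_3,\qquad\frac{\omega_0\bar\mu^{\alpha_\omega}}{(1-\tau^{\alpha_\omega})(1-\gamma_1^{\beta_\omega})}\le\delta_1, \tag{5.11}$$

and

$$2aE\bar\mu^{1-\alpha_\eta}\le\eta_0,\qquad2a\rho\bar\mu\le1,\qquad a(2a\rho+T)\bar\mu^{1-\beta_\eta}\le1. \tag{5.12}$$

By (5.11), Lemma 5.3 applies. In particular $\theta^{(k)}\le T\mu^{(k)}$ for $k\ge k_0$.

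Consider a cycle that begins at or after $k_0$ and has parameter $\mu$. We claim that

$$2a\mu e^{(k)}\le\eta^{(k)} \tag{5.13}$$

for as long as the level remains the one at which the cycle began. At the first iteration of the cycle, $\eta^{(k)}=\eta_0\mu^{\alpha_\eta}$, and the claim follows from $e^{(k)}\le E$ and (5.12).

If (5.13) holds at iteration $k$, then (5.3) and (5.12) give

$$\|h^{(k)}\|\le\tfrac12\eta^{(k)}+a\mu\rho\eta^{(k)}\le\eta^{(k)}.$$

Step 2 is therefore executed. If also $j^{(k+1)}=j^{(k)}$, then (5.4) gives

$$2a\mu e^{(k+1)}\le2a\mu\big(a\rho\eta^{(k)}+aT\mu e^{(k)}\big)\le a\mu(2a\rho+T)\eta^{(k)}\le\mu^{\beta_\eta}\eta^{(k)}=\eta^{(k+1)}.$$

This proves the claim. A cycle can thus end only if the level changes within it. Since the level is nonincreasing, this happens at most $s-1$ times. □

We can now prove the main result.

THEOREM 5.5. *Suppose that* (AS1) *holds and that $b\in Y\setminus\Sigma$, where $\Sigma$ is the set of Theorem* 4.2. *For every run of Algorithm* 1 *satisfying* (3.5), (AS2), *and* (AS3), *exactly one of the following holds.*

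(i) *$\liminf\|h^{(k)}\|>0$ and $\mu^{(k)}\to0$. Every limit point of $\{x^{(k)}\}$ is an infeasible stationary point of $(c(x)-b)^TS(c(x)-b)$ on $B$, for some limit point $S$ of $\{S^{(k)}\}$.*

(ii) *$\mu^{(k)}$ equals a constant $\mu>0$ for all large $k$, and there are a vector $\lambda^*$ and an index $j$ such that*

$$\|h^{(k)}\|+\|\lambda^{(k)}-\lambda^*\|+|f(x^{(k)})-v_j|=O(\eta^{(k)})=O\big(\min(\mu,\gamma_1)^{\beta_\eta k}\big). \tag{5.14}$$

*Every limit point of $\{x^{(k)}\}$ is a Kuhn–Tucker point with multiplier $\lambda^*$.*

*Proof.* Suppose first that $\mu^{(k)}\to0$ and $\liminf\|h^{(k)}\|=0$. By Lemmas 3.1 and 5.2, all sufficiently late iterations are close. At each of them, either $\lambda^{(k+1)}=\lambda^{(k)}$ or, by (5.4),

$$\|\Pi\lambda^{(k+1)}\|\le\bar\nu+\tfrac12+\tfrac12(\|\Pi\lambda^{(k)}\|+\bar\nu).$$

Hence $\{\Pi\lambda^{(k)}\}$ is bounded. By Lemma 3.1, Lemma 5.3 applies at a sufficiently late $k_0$, and it shows that $\{\lambda^{(k)}\}$ is bounded. Lemma 5.4 then applies at the start of a sufficiently late cycle. Step 3 is thus executed only finitely often, which is a contradiction.

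So if $\mu^{(k)}\to0$, then $\liminf\|h^{(k)}\|>0$. In this case, let $z^{(k)}=P[x^{(k)}-\nabla_x\Phi^{(k)}]$. Then $x^{(k)}-z^{(k)}\to0$ and

$$\mu^{(k)}(x^{(k)}-z^{(k)}-\nabla_x\Phi^{(k)})\in N_B(z^{(k)}).$$

Pass to a subsequence on which $x^{(k)}\to x^*$ and $S^{(k)}\to S$. Since $\theta^{(k)}\to0$, we obtain $-A(x^*)^TS(c(x^*)-b)\in N_B(x^*)$. This is (i).

Otherwise $\mu^{(k)}$ is eventually constant. Then $\|h^{(k)}\|\le\eta^{(k)}$ for large $k$, and $\eta^{(k)}$ decreases geometrically. Since $\|\lambda^{(k+1)}-\lambda^{(k)}\|\le\sigma\eta^{(k)}/\mu$, the multipliers converge at the rate stated. By Corollary 4.3, $f(x^{(k)})$ is within $O(\eta^{(k)})$ of one of the $v_j$. By (3.7), $\limsup(f(x^{(k+1)})-f(x^{(k)}))\le0$. The index $j$ is therefore eventually nonincreasing, and hence eventually constant. This proves (5.14). Taking limits in (3.1) proves the last assertion. □

Assumption (AS3) was used only to keep the iterations close and to prevent the level from rising. Both properties are automatic for large $k$ if $h^{(k)}\to0$ and $f(x^{(k)})$ converges. In that case, (ii) holds without (AS3). For $b\in Y\setminus\Sigma$, an asymptotically feasible run satisfying (AS2) can thus drive $\mu$ to zero only if its objective values accumulate at two or more of the $v_j$. This is what happens in the example of Conn, Gould, and Toint.

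The same lemmas apply to a constant penalty parameter. Neither the variables nor the multipliers need start near a solution.

THEOREM 5.6. *Suppose that* (AS1) *holds and that $b\in Y\setminus\Sigma$. For every $M>0$ there are $\bar\mu,C_1>0$ with the following property. Consider a run of Algorithm* 2 *satisfying* (AS2) *and* (AS3), *with*

$$\mu\le\bar\mu,\qquad\|\lambda^{(0)}\|\le M,\qquad\|h^{(0)}\|\le\delta_1,\qquad\sum_k\omega^{(k)}\le\delta_1.$$

*Then $\lambda^{(k)}$ converges to some $\lambda^*$, $h^{(k)}\to0$, $f(x^{(k)})$ converges to some $v_j$, and every limit point of $\{x^{(k)}\}$ is a Kuhn–Tucker point with multiplier $\lambda^*$. If $\omega^{(k)}=O(q^k)$, where $C_1\mu\le q<1$, the left-hand side of* (5.14) *is $O(q^k)$.*

*Proof.* Take $\bar\mu=\delta_3/(1+M)$ and apply Lemma 5.3 with $k_0=0$. By (5.7) the multipliers converge, so $h^{(k)}\to0$. The level is eventually constant, and (5.2) and (3.1) give the other limits. For large $k$, (5.4) reads

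$$e^{(k+1)}\le a\omega^{(k)}+a(1+M+C)\mu e^{(k)}.$$

With $C_1=2a(1+M+C)$, this gives $e^{(k)}=O(q^k)$. The rates follow from (5.3), (2.2), and (5.2). □

Suppose that the first inner iteration descends from a given feasible point. The argument for (3.7) then shows that $\|h^{(0)}\|\le\delta_1$ when the initial penalty parameter is small enough. For such a start, Theorem 5.6 applies to Algorithm 2, and by Lemma 5.4, Algorithm 1 reduces its penalty parameter at most $s-1$ times in all.

We conclude with an estimate of the total work.

COROLLARY 5.7. *Suppose that case* (ii) *of Theorem* 5.5 *holds and that every inner iteration is finite. Suppose also that, for some $\gamma>0$ and all large $k$, the inner iteration starts at $x^{(k-1)}$, stops as soon as* (3.1) *holds, and reduces $\Phi$ by at least $\gamma\|P(x,\nabla_x\Phi)\|^2$ in each step from a point $x$. Then an iterate with $\|h^{(k)}\|\le\varepsilon$ and $\|P(x^{(k)},\nabla_x\Phi^{(k)})\|\le\varepsilon$ is reached after $O(\varepsilon^{1-2\beta_\omega/\beta_\eta})$ inner steps in total, as $\varepsilon\to0$.*

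*Proof.* By (5.14), the reduction of $\Phi$ during iteration $k$ is $O(\eta^{(k)})$. That iteration thus takes $O(\eta^{(k)}/(\omega^{(k)})^2)$ steps. In the last cycle, $\omega^{(k)}$ is a constant multiple of $(\eta^{(k)})^{\beta_\omega/\beta_\eta}$. Sum the resulting geometric series up to the first $k$ with $\max(1,\rho)\eta^{(k)}\le\varepsilon$. □

Gradient projection with backtracking gives the required reduction when $B$ is bounded and the derivatives are Lipschitz continuous, because $\lambda^{(k)}$ and $1/\mu^{(k)}$ are bounded. The estimate is $O(\varepsilon^{-1})$ when $\beta_\omega=\beta_\eta$. It is $O(\varepsilon^{-11/9})$ for the values $\beta_\omega=1$ and $\beta_\eta=0.9$ suggested by Conn, Gould, and Toint. Its constant depends on the problem and the run, so it is not a worst-case bound over a class.

**6. Examples.** We first illustrate the scope of Theorem 5.5. Let

$$f(x)=(x_1^2+x_2^2-x_3)^4,\qquad c(x)=(x_3,x_3^2),\qquad B=[-2,2]^2\times[1,2].$$

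For every $b=(\beta,\beta^2)$ with $1<\beta<2$, the minimizers form a circle and the Jacobian has rank one. At each minimizer the Hessian of the Lagrangian annihilates the null space of the Jacobian, so every multiplier is critical. Along a radius, the Kuhn–Tucker residual is of the order of the cube of the distance to the circle. Almost every perturbation of $b$ in $\mathbb R^2$ is inconsistent. Nevertheless, Theorem 5.5 applies for all but finitely many $\beta$.

In the remaining examples $S^{(k)}=1$, and Algorithm 1 has $h^{(k)}\to0$ and $\mu^{(k)}\to0$. Both alternatives of the theorem therefore fail.

*The exceptional set cannot be omitted.* Let $f(x)=x_1^4+x_1x_2$, $c(x)=x_2$, $B=[-1,1]^2$, and $b=0$. Let each $x^{(k)}$ minimize $\Phi$ globally, so that (AS3) holds. Suppose that $\mu^{(k)}$ is eventually constant. Then $\lambda^{(k)}\to\lambda^*$, and any limit point is a feasible minimizer of $\Phi(\cdot,\lambda^*,1,\mu)$ over $B$. This point must be the origin. But the Hessian of $\Phi$ there has determinant $-1$, which is a contradiction. Hence $\mu^{(k)}\to0$. The inequality $\Phi^{(k)}\le0$ and Lemma 3.1 then give $h^{(k)}\to0$.

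*Infinite differentiability cannot replace subanalyticity.* Let

$$\varphi(t)=\int_0^te^{-1/r}\sin^2(\pi/r)\,dr\quad(t>0),\qquad\varphi(t)=0\quad(t\le0),$$

and write $\varphi_i=\varphi(1/i)$. Then $1>\varphi_1>\varphi_2>\dots>0$ and $\varphi'(1/i)=0$. Take $f(x)=x_2\varphi(x_1)$, $c(x)=x_2$, $B=[0,1]\times[0,3]$, $\mu_0\le\frac12$, and any $b\in[1,2]$.

For $\lambda\in[-1,0]$, the point $(1/i,\,b-\mu(\lambda+\varphi_i))$ is stationary for $\Phi$ and has $\bar\lambda=-\varphi_i$. Any run that uses these points with nondecreasing $i$ satisfies (AS3), since decreasing $x_1$ reduces $\Phi$ and the second coordinate then minimizes it.

Start with $i=1$ and $\lambda=-\varphi_1$. Keep $i$ fixed until $\eta^{(k)}<\mu^{(k)}(\varphi_i-\varphi_{i+1})$, and then pass to $i+1$. Test (3.2) fails. Keep the new index until (3.2) holds, as it eventually must because $|h^{(k)}|\le\mu^{(k)}$ and $\alpha_\eta<1$. The multiplier becomes $-\varphi_{i+1}$, and the construction repeats. Thus $\mu^{(k)}\to0$ for every $b\in[1,2]$, although the iterates converge to the global minimizer $(0,b)$.

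*Descent cannot be omitted.* The following simplifies the example of Conn, Gould, and Toint (1991, § 6). Let $f(x)=x$, $c(x)=x^2$, $B=[-2,2]$, $\mu_0\le\frac14$, $|\lambda^{(0)}|\le1$, and $b\in[1,2]$. For $|\lambda|\le1$, the derivative of $\Phi$ changes sign between $x^2=b-2\mu$ and $x^2=b+2\mu$ on each side of the origin. At the resulting stationary points, $\bar\lambda=-1/(2x)$ has modulus in $[\frac14,1]$. Always select one with $\lambda\bar\lambda\le0$. Then $\mu^{(k)}/4\le|h^{(k)}|\le2\mu^{(k)}$, so every cycle ends. This holds for every $b\in[1,2]$.

**7. Nondifferentiable problems.** Second derivatives have played no role in our analysis. We now show that first derivatives and the convexity of $B$ can also be given up, for right-hand sides that are generic in $\mathbb R^m$. We replace (AS1) by

(AS4) The set $B$ is nonempty, compact, and subanalytic. The functions $f$ and $c_i$ are Lipschitz continuous and subanalytic on $\mathbb R^n$.

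Let $\partial$ denote the subdifferential of Clarke (1983), and let $N_B$ now denote the limiting normal cone. Following Goldstein (1977), let $\partial_r\phi(x)$ be the convex hull of the union of the sets $\partial\phi(x')$ over $\|x'-x\|\le r$. With $r=\mu^{(k)}\omega^{(k)}$, we replace (3.1) by the requirement that

$$\|\xi+\zeta\|\le\omega^{(k)}\quad\text{for some }\xi\in\partial_r\Phi^{(k)},\ \zeta\in N_B(z),\ z\in B\text{ with }\|z-x^{(k)}\|\le r. \tag{7.1}$$

We need the projection formula of Bolte et al. (2007). It states that the domain of a lower semicontinuous subanalytic function has a finite partition into subanalytic $C^1$ manifolds with two properties. The function is $C^1$ on each manifold, and the tangential component of every Clarke subgradient is the gradient of that restriction. Applied to the indicator function of $B$, it shows that $N_B(z)$ is orthogonal to the manifold through $z$.

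THEOREM 7.1. *Suppose that* (AS4) *holds. There is a closed subanalytic set $\Sigma\subset\mathbb R^m$ of dimension less than $m$ with the following property. Let $b\notin\Sigma$, and consider a run of Algorithm* 1 *that uses* (7.1) *and satisfies* (3.5) *and* (AS3). *Then either $\liminf\|h^{(k)}\|>0$, or $\mu^{(k)}$ is eventually constant and* (5.14) *holds for some $\lambda^*$ and some number $v_j$. In the latter case, every limit point $x^*$ is feasible and satisfies*

$$0\in\partial f(x^*)+\sum_i\lambda_i^*\partial c_i(x^*)+N_B(x^*). \tag{7.2}$$

*Proof.* If $b\notin Y$, the first alternative holds. We put the boundary of $Y$ into $\Sigma$ and take $Y^\circ$ to be the interior of $Y$, so that $\Pi_y=I$ on $Y^\circ$.

Redefine $(x,\lambda)\in B\times\mathbb R^m$ to be $\varepsilon$-critical for $b$ if $\|c(x)-b\|\le\varepsilon$ and

$$\Big\|\xi_0+\sum_i\lambda_i\xi_i+\zeta\Big\|\le\varepsilon \tag{7.3}$$

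for some $\xi_0\in\partial_\varepsilon f(x)$, $\xi_i\in\partial_\varepsilon c_i(x)$, and $\zeta\in N_B(z)$, where $z\in B$ and $\|z-x\|\le\varepsilon$. This condition is again subanalytic, and it becomes weaker as $\varepsilon$ increases.

We verify the estimate (4.3) for a family as in Lemma 4.1. Let $\phi$ be $f$ or one of the $c_i$, and let $\xi$ be the corresponding vector in (7.3). Write $\xi$ as a convex combination of $n+1$ vectors $g_l\in\partial\phi(z_l)$ with $\|z_l-x\|\le\varepsilon$, all chosen subanalytically. By cell decomposition, after shrinking $W$ and the range of $t$, each $z_l$ stays in one manifold of the partition for $\phi$, and $z$ stays in one manifold of the partition for $B$. Apply Lemma 2.1 also to $z_l$, $x-z_l$, and $\phi(x)-\phi(z_l)$.

The projection formula gives $D(\phi(z_l))=g_l^TDz_l$ and $\zeta^TDz=0$. By (2.5) and Lipschitz continuity,

$$D(\phi(x))-g_l^TDx=D\big(\phi(x)-\phi(z_l)\big)-g_l^TD(x-z_l)=O(\varepsilon).$$

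Hence $D(\phi(x))=\xi^TDx+O(\varepsilon)$. Moreover $Dx=O(1)$, and $\zeta=O(1+\|\lambda\|)$ by (7.3). It follows that

$$DF+\lambda^TDy=-\zeta^TD(x-z)+O\big(\varepsilon(1+\|\lambda\|)\big)=O\big(\varepsilon(1+\|\lambda\|)\big).$$

This is the estimate (4.3). The rest of the proofs of Lemma 4.1 and Theorem 4.2 use neither derivatives of the data nor convexity of $B$. Thus (4.8) holds for all $b\in Y^\circ$ outside a subanalytic set of dimension less than $m$, whose closure we add to $\Sigma$.

Next, Clarke's chain rule gives $\partial\Phi(x')\subseteq\partial f(x')+\sum_i\lambda_i'\partial c_i(x')$, where $\lambda'=\lambda^{(k)}+S^{(k)}(c(x')-b)/\mu^{(k)}$. If $\|x'-x^{(k)}\|\le\mu^{(k)}\omega^{(k)}$, then $\|\lambda'-\bar\lambda^{(k)}\|$ is at most a constant times $\omega^{(k)}$. So (7.1) implies that $(x^{(k)},\bar\lambda^{(k)})$ is $(\|h^{(k)}\|+C\omega^{(k)})$-critical for a constant $C$. Hence (4.11) holds at this pair when $\|h^{(k)}\|$ and $\omega^{(k)}$ are small.

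Lemmas 5.1–5.4, and the proofs of the dichotomy and of (5.14), use only this inequality, (3.7), Lemma 3.1, and a lower bound on $f$. They therefore remain valid. Finally, (7.2) follows by taking limits in (7.3). The vectors involved are bounded, the subdifferentials and the limiting normal cone have closed graphs, and the subdifferentials are convex. □

**8. Further comments.** If $f$ and $c$ are analytic near an unbounded box, (AS1) may fail. However, a bounded run is also a run for the intersection of the box with a sufficiently large cube. Applying Theorem 5.5 to a sequence of cubes gives the dichotomy for all bounded runs satisfying (AS3), the exceptional set being a countable union of sets of lower dimension.

Our results have four limitations. First, they say nothing about a particular right-hand side unless it is known to lie outside $\Sigma$, and a structural value such as $b=0$ can be exceptional. Second, they do not exclude alternative (i), unless the start is nearly feasible with a small penalty parameter, or the iterates are bounded and there are no infeasible stationary points. Third, they assert convergence of the multipliers, constraint violations, and objective values, but not of the variables. Fourth, the thresholds for $\mu$ are shown to exist but are not estimated. Useful bounds on them for structured problems would require additional arguments.
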